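\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}

\title{Arbitrary paths and flow maps on the hypersphere from the initial tokens of attention with identity weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the self-attention flow on the unit hypersphere with identity query, key and value matrices, any fixed inverse temperature, no feed-forward layer and no positional encoding. Only the initial tokens and the depth are free. Although this system is a gradient flow that generically collapses to one cluster, we prove that it is universal. With one extra embedding coordinate, its flow maps follow every smooth isotopy of the sphere to any accuracy. With no extra coordinate, they do not. With two, its vector field approximates every time-dependent gradient field. For polynomial potentials the error is exponentially small, the number of tokens is polynomial, and the logarithm of the depth is optimal to leading order. As a consequence, minimizing any Lagrangian action over the initial tokens gives the same value as minimizing it over all paths. Under a prefix mask, the same model approximates every continuous permutation-equivariant sequence map in measure.
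\end{abstract}

\textbf{AMS MSC Classifications (2020):} 68T07, 49J15, 37D10, 93B05, 33C55

\tableofcontents

\section{Preliminaries}

Gracyk (2025) sets out to relate two variational problems on the hypersphere. In the classical problem, the endpoints are prescribed and any path may join them. In the Transformer problem, the path must solve the attention equation, and one optimizes over the initial token. That work gives optimality conditions for both. We address the question underneath the comparison: once all initial tokens may be chosen, including the context, which paths are attention paths?

One would expect very few. With identity weights the model is a gradient flow (Geshkovski et al., 2025). On spheres of dimension at least two, almost every initial configuration collapses to a point (Markdahl et al., 2018; Criscitiello et al., 2024). At fixed temperature, the attention vector fields lie in a compact family of analytic fields that does not depend on the number of tokens. We show that at large depth the answer is nevertheless all paths, up to arbitrarily small error, provided the embedding has one or two unused coordinates.

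The closest earlier results concern universality of prompting. Wang et al.\ (2023) and Petrov et al.\ (2024) construct special weights for which prompts are universal. Hsu and Lai (2026) need only a rank condition on the weights of one layer. In the last two works the softmax becomes arbitrarily sharp as the error tends to zero, through a growing concentration parameter or growing prompt norms. Unit tokens at fixed temperature do not have this resource. Moreover, in our setting the prompt cannot be held in place, since it evolves by the same equation as the input. Other universality results choose weights that vary with depth (Yun et al., 2020; Geshkovski et al., 2024), the embedding (Liu et al., 2026), or the order, signs and durations of frozen blocks (Marcotte and Bruna, 2026). Here the embedding is padding by zeros, and nothing is controlled after depth zero. Our contributions are as follows.

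We prove that the flow maps of attention on $\Sp^d$, restricted to the equator $\Sp^{d-1}$, follow any smooth isotopy (Theorem 1). The extra coordinate is necessary (Theorem 2).

We prove that attention on $\Sp^{d+1}$ realizes any time-dependent gradient field on $\Sp^{d-1}$. Potentials of degree $J$ are realized with error $e^{-cJ}$ by $O(J^d)$ tokens at depth $e^{J\log J+O(J)}$, and this depth is necessary (Theorem 3).

We deduce that optimization over initial tokens and optimization over paths have the same value for every continuous Lagrangian (Theorem 4). We also deduce sequence-to-sequence universality (Theorem 5).

The mechanism is the following. Spread the prompt evenly over two latitudes of radius $\rho<1$. A density wave of degree $\ell$ on these latitudes pulls on the equator about $\rho^{-\ell}$ times harder than it pulls on the latitudes. During the lifetime of the wave, an input on the equator can therefore travel a distance of order one while the prompt barely moves. The prompt evolves almost linearly, so it can be programmed. The difficulty is that this lifetime is about $e^{\ell\log\ell}$, while the configuration has instabilities of order one. Proposition 2 controls the nonlinear dynamics over such times.

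\section{The Transformer as a flow map}

Fix $d\ge2$ and $\beta>0$ throughout. For a probability measure $\mu$ on a unit sphere, put
\begin{align}
Z_\mu(x)=\int e^{\beta\langle x,y\rangle}d\mu(y),\qquad
\X[\mu](x)=\mathcal P_x^\perp\Big(\frac1{Z_\mu(x)}\int e^{\beta\langle x,y\rangle}y\,d\mu(y)\Big)=\frac{\nabla Z_\mu(x)}{\beta Z_\mu(x)} .
\end{align}
Here $\mathcal P_x^\perp$ is the tangent projection and $\nabla$ is the spherical gradient. Note that $|\X|\le1$. A \textit{prompt} is a finite list of initial tokens, with repetitions allowed. It evolves by
\begin{align}\label{eq:flow}
\dot y_i=\X[\mu(t)](y_i),\qquad \mu(t)=\frac1n\sum_{i=1}^n\delta_{y_i(t)} .
\end{align}
Its \textit{flow map} $\Phi_t$ is the flow of the field $\X[\mu(t)]$. We embed $\Sp^{d-1}\subset\Sp^d\subset\Sp^{d+1}$ by appending zeros.

The flow map also describes input tokens that take full part in the dynamics. Append $q$ inputs, repeat each prompt token $M$ times, and let all tokens attend to each other. The resulting system is a smooth $O(1/M)$ perturbation of the system in which the inputs follow $\Phi_t$. Hence, as $M\to\infty$, the input trajectories converge in $C^1([0,T])$ to trajectories of $\Phi_t$, uniformly over all inputs. If the prompt is invariant under a reflection and the inputs lie in its mirror, they stay there by uniqueness.

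\section{Geometry background}

We recall standard facts, for which we refer to Dai and Xu (2013) and Szeg\H{o} (1975). Let $\sigma$ be the uniform probability measure on $\Sp^{d-1}$. Let $\Hc_\ell$ be the space of spherical harmonics of degree $\ell$, on which $-\Delta=\Lambda_\ell=\ell(\ell+d-2)$, and let $R_\ell$ be its reproducing kernel. We write $\Pi_D=\bigoplus_{\ell\le D}\Hc_\ell$, with $L^2(\sigma)$ norm $|\cdot|$. On $\Pi_D$, each $C^r$ norm is at most a fixed power of $D$ times this norm.

The Funk--Hecke formula gives
\begin{align}\label{eq:FH}
e^{t\langle\omega,\omega'\rangle}=\sum_{\ell\ge0}\phi_\ell(t)R_\ell(\omega,\omega'),\qquad
\phi_\ell(t)=\Gamma(d/2)\sum_{j\ge0}\frac{(t/2)^{\ell+2j}}{j!\,\Gamma(\ell+j+d/2)} .
\end{align}
In particular, the coefficient of $R_\ell$ in $\langle\omega,\omega'\rangle^k$ is positive if $k-\ell$ is even and nonnegative, and is zero otherwise.

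Put $\alpha=(d-2)/2$. By Darboux's formula, the zonal harmonics $P_\ell(\langle b,\cdot\rangle)\in\Hc_\ell$ can be normalized so that
\begin{align}\label{eq:darboux}
\frac{d}{d\psi}P_\ell(\cos\psi)=-(\sin\psi)^{-\alpha}\sin\big((\ell+\alpha)\psi-\alpha\pi/2\big)+O(1/\ell),
\end{align}
uniformly on compact subsets of $(0,\pi)$. Their norms then grow at most polynomially in $\ell$.

A \textit{$D$-design} is a list of points whose average integrates $\Pi_D$ exactly. For every $N\ge C_dD^{d-1}$, there is a $D$-design of $N$ points on $\Sp^{d-1}$ (Bondarenko et al., 2013).

\section{Lagrangian background}

Let $L:[0,1]\times T\Sp^{d-1}\to\mathbb R$ be continuous, and let
\begin{align}
\mathcal A[x]=\int_0^1L(s,x(s),x'(s))\,ds .
\end{align}
For $p,p'\in\Sp^{d-1}$, let $\Omega(p,p')$ be the set of $C^1$ paths in $\Sp^{d-1}$ from $p$ to $p'$. The classical problem minimizes $\mathcal A$ over this set.

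Let $\Omega_{\rm att}(p,p')$ consist of those paths in $\Omega(p,p')$ of the form $s\mapsto y_1(sT)$, where $T>0$ and $(y_i)$ solves \eqref{eq:flow} on $\Sp^{d+1}$. Thus $s$ is the fraction of the depth traversed. Minimizing over $\Omega_{\rm att}$ is an optimization over initial tokens. It differs from Theorem 2 of Gracyk (2025) in that the context and the depth are chosen too. We compare the two problems in Section \ref{sec:lagr}.

\section{An equilibrium on two latitudes}

Write points of $\Sp^d$ as $(\cos\theta\,\omega,\sin\theta)$ with $\omega\in\Sp^{d-1}$. Let $\bar y$ be the reflection of $y$ in the equator $\theta=0$. By \eqref{eq:FH},
\begin{align}
k(x,y)&:=\tfrac12\big(e^{\beta\langle x,y\rangle}+e^{\beta\langle x,\bar y\rangle}\big)=\sum_\ell k_\ell(\theta,\theta')R_\ell(\omega,\omega'),\\
k_\ell(\theta,\theta')&=\cosh(\beta\sin\theta\sin\theta')\,\phi_\ell(\beta\cos\theta\cos\theta') .
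\end{align}
Put total mass one uniformly on the latitudes $\pm\theta_0$, and total mass $m$ on the two poles. The potential of this measure is
\begin{align}
u_0(\theta)=k_0(\theta,\theta_0)+m\cosh(\beta\sin\theta).
\end{align}
Set
\[
\rho=\cos\theta_0,\qquad \kappa=u_0''(\theta_0),\qquad\kappa'=u_0''(\pi/2),\qquad h(\theta)=\beta\cos\theta\cosh(\beta\sin\theta).
\]
Let $A_\ell,B_\ell,C_\ell$ be the values of $k_\ell,\partial_1k_\ell,\partial_1\partial_2k_\ell$ at $(\theta_0,\theta_0)$. The linearized forces will be given by the blocks
\begin{align}
H_0=(C_0+\kappa),\quad
H_1=\begin{pmatrix}A_1&B_1&h(\theta_0)\\B_1&C_1+\kappa&h'(\theta_0)\\h(\theta_0)&h'(\theta_0)&d(\beta\cosh\beta+\kappa'/m)\end{pmatrix},\quad
H_\ell=\begin{pmatrix}A_\ell&B_\ell\\B_\ell&C_\ell+\kappa\end{pmatrix}\ \ (\ell\ge2).
\end{align}
The three coordinates stand for the density on the latitude, the normal displacement of the latitude, and the displacement of the pole. Only the second occurs in degree zero.

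\textbf{Proposition 1.} \textit{There are $\theta_0\in(0,\pi/2)$ and a rational $m>0$ such that $u_0'(\theta_0)=0$, $\kappa<0$, and every $H_\ell$ is invertible.}

The calculation is in Appendix \ref{app}. Fix such a pair. Put $c_0=1/(\beta u_0(\theta_0))$ and $c_1=m/(d\beta u_0(\pi/2))$. Let $G_\ell$ be $\operatorname{diag}(c_0\rho^{-2}\Lambda_\ell,c_0,c_1)$, restricted to the coordinates present in degree $\ell$. From \eqref{eq:FH}, for $\ell\ge1$,
\begin{align}\label{eq:A}
A_{\ell+1}/A_\ell\asymp1/\ell,\qquad B_\ell=O(\ell A_\ell),\qquad C_\ell=O(\ell^2A_\ell),\qquad\phi_\ell(\beta\rho)\asymp\rho^{-\ell}A_\ell .
\end{align}

The matrix $G_\ell H_\ell$ is conjugate by $G_\ell^{1/2}$ to a symmetric matrix. It is therefore diagonalizable over $\mathbb R$, with condition number $O(\ell+1)$. Its trace and determinant show that, as $\ell\to\infty$, one eigenvalue tends to $c_0\kappa$. The other eigenvalue and its eigenvector are
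\begin{align}\label{eq:lambda}
\lambda_\ell=(1+o(1))\,c_0\rho^{-2}\Lambda_\ell A_\ell>0,\qquad \mathsf e_\ell=(1,O(\ell A_\ell)).
\end{align}
Thus $\lambda_{\ell+1}/\lambda_\ell\asymp1/\ell$ and $\log(1/\lambda_\ell)=\ell\log\ell+O(\ell)$. Together with Proposition 1, these estimates give two facts for all $\ell$:
\begin{itemize}
\item[(a)] every eigenvalue of $G_\ell H_\ell$ has modulus at least $A_\ell/C$;
\item[(b)] the rows of $H_\ell^{-1}$ belonging to the second and third coordinates are $O(\ell+1)$.
\end{itemize}

\section{Linear response at large depth}

Equation \eqref{eq:flow} is autonomous, so we may work at negative times and shift afterwards.

\textbf{Proposition 2.} \textit{Fix an integer $r\ge0$. Let $J$ be sufficiently large and $J<J_1\le J^2$. For $J\le\ell\le J_1$, let $Y_\ell\in\Hc_\ell$ satisfy $|Y_\ell|\le\rho^{-J/5}$. Then \eqref{eq:flow} has a solution on $\Sp^d$ with $O(J_1^{d-1})$ tokens, symmetric about the equator, such that}
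\begin{align}\label{eq:response}
\Big\|\X[\mu(t)]-\sum_\ell\lambda_\ell e^{\lambda_\ell t}\nabla Y_\ell\Big\|_{C^r(\Sp^{d-1})}\le\frac{\rho^{J/10}}{|t|},\qquad t\in I:=[-1/\lambda_{J_1},-1/\lambda_J].
\end{align}
\textit{Uniformly on $I\times\Sp^{d-1}$, $Z_{\mu(t)}=u_0(0)/(1+m)+o(1)$ as $J\to\infty$. If all $Y_\ell$ are even in the last coordinate of $\omega$, the solution can be taken symmetric in that coordinate too.}

\textit{Proof.} We write $a\lesssim b$ for $a\le J^Cb$, with $C$ independent of $J$. Put $D=2J_1$ and $t_0=\min I$.

\textit{Step 1: the linear model.} Let $\mathcal Z$ be the space of triples $z=(z^1,z^2,z^3)\in\Pi_D\times\Pi_D\times\Hc_1$ in which $z^1$ has mean zero. Let $G$ and $H$ act by $G_\ell$ and $H_\ell$ in degree $\ell$. Define a function on $\Sp^d$ by
\begin{align}
w[z](\theta,\omega)=\sum_{\ell\le D}\Big(k_\ell(\theta,\theta_0)z^1_\ell(\omega)+\partial_2k_\ell(\theta,\theta_0)z^2_\ell(\omega)\Big)+h(\theta)z^3(\omega).
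\end{align}
Diagonalizing $GH$ splits $z$ into modes $z_\lambda\in\Hc_\ell$, one for each eigenvalue $\lambda$ of each block, counted with multiplicity. This change of coordinates and its inverse have norms $\lesssim1$.

For $t\in I$, let $j(t)$ be the least $\ell\ge J$ with $\lambda_\ell|t|\le1$, and put
\begin{align}
\delta(t)=\rho^{3j(t)/4},\qquad \|z\|_t=\max_\lambda\,(1+|\lambda t|)\,|z_\lambda| .
\end{align}
The function $\delta$ is nondecreasing, and $\int_Idt/|t|\lesssim1$. Since $\log|t|\sim j(t)\log j(t)$, both $\rho^{-j(t)}$ and all fixed powers of $J$ are $|t|^{o(1)}$. Since $\lambda_\ell/\lambda_{\ell+1}\ge\rho^{-2}$ for $\ell\ge J$, we also have
\begin{align}\label{eq:slow}
\delta(t')^{3/2}\le C\,\delta(t)^{3/2}\frac{|t|}{|t'|}\quad(t\le t'),\qquad\qquad \rho^{\ell-j(t)}\le C\lambda_\ell|t|\quad(J\le\ell<j(t)).
\end{align}

For every $z\in\mathcal Z$,
\begin{align}\label{eq:norms}
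|Hz|+|z^2|+|z^3|\lesssim\frac{\|z\|_t}{|t|},\qquad\qquad \|w[z]\|_{C^{r+2}(\Sp^d)}\lesssim\rho^{-j(t)}\frac{\|z\|_t}{|t|}.
\end{align}
The first estimate follows from $|GHz|\lesssim\|z\|_t/|t|$ and (b). For the second, \eqref{eq:FH}, \eqref{eq:A} and (a) show that degree $\ell$ contributes $\lesssim\rho^{-\ell}A_\ell(1+A_\ell|t|)^{-1}\|z\|_t$. If $\ell\le j=j(t)$, the coefficient is at most $\rho^{-j}/|t|$. If $\ell\ge j$, it is at most $\rho^{-\ell}A_\ell\le\rho^{-j}A_j\le C\rho^{-j}/|t|$.

By \eqref{eq:lambda}, $w[\mathsf e_\ell Y](0,\cdot)=(1+o(1))\phi_\ell(\beta\rho)Y$ for $Y\in\Hc_\ell$. Hence there are numbers $\gamma_\ell=O(\ell^2\rho^\ell)$ such that
\begin{align}\label{eq:zstar}
z^*(t)=\sum_\ell\gamma_\ell e^{\lambda_\ell t}\mathsf e_\ell Y_\ell\qquad\text{satisfies}\qquad w[z^*(t)](0,\cdot)=\beta u_0(0)\sum_\ell\lambda_\ell e^{\lambda_\ell t}Y_\ell .
\end{align}
We have $\dot z^*=GHz^*$. Its mode of degree $\ell$ has size $\lesssim\rho^{3\ell/4}e^{-\lambda_\ell|t|}$, so \eqref{eq:slow} gives $\|z^*(t)\|_t\lesssim\delta(t)$.

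\textit{Step 2: tokens and their moments.} Take a $2D$-design $\omega_1^0,\dots,\omega_N^0$ with $N=O(D^{d-1})$ and $mN$ an integer. Our configurations consist of tokens $y_i$ with coordinates $(\theta_0+\zeta_i,\omega_i)$ for $1\le i\le N$, of $mN$ copies of $y_0=(\xi,\sqrt{1-|\xi|^2})$, and of the mirror images of all these. The flow preserves the repetitions and the symmetry, and
\[
u:=(1+m)Z_\mu=\frac1N\sum_{i=1}^Nk(\cdot,y_i)+m\,k(\cdot,y_0).
\]
To a configuration we attach the moments
\begin{align}
z^1=\frac1N\sum_{i}\sum_{\ell=1}^DR_\ell(\cdot,\omega_i),\qquad z^2=\frac1N\sum_i\zeta_i\sum_{\ell=0}^DR_\ell(\cdot,\omega_i),\qquad z^3=m\langle\xi,\cdot\rangle .
\end{align}
To make $z$ smooth on the whole configuration space, we multiply the $i$th terms by a fixed cutoff in $\zeta_i$ that equals one near zero, and we let $\xi$ denote the first $d$ coordinates of $y_0$. Along any solution, define the residual $F=\dot z-GHz$.

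Every $z$ with $\|z\|_{t_0}\lesssim\delta(t_0)$ is the moment vector of a configuration that depends continuously on $z$ and satisfies
\begin{align}\label{eq:close}
|\omega_i-\omega_i^0|\lesssim\delta(t),\qquad|\zeta_i|\lesssim\delta(t)/|t|
\end{align}
at $t=t_0$. Indeed, for $f\in\Pi_D$ of mean zero, let $\omega_i$ be the normalization of $\omega_i^0+\nabla f(\omega_i^0)$. By the design property, the map $f\mapsto z^1$ vanishes at zero and has derivative $-\Delta$ there. Its second derivative is $\lesssim1$. As $\delta$ is exponentially small in $J$, the contraction principle attains the prescribed $z^1$ with $|f|\lesssim\delta$. Next put $\zeta_i=g(\omega_i)$ with $g\in\Pi_D$. The linear map $g\mapsto z^2$ is within $\lesssim\delta$ of the identity, so it is invertible. Finally $z^3$ determines $\xi$. The bound on $\zeta_i$ follows from \eqref{eq:norms}.

\textit{Step 3: the residual is quadratically small.} Start from such a configuration. Suppose that on some interval $[t_0,t_1]$,
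\begin{align}\label{eq:boot}
\|z(t)\|_t\lesssim\delta(t),\qquad|\zeta_i(t)|\le|t|^{-9/10}.
\end{align}
We claim that \eqref{eq:close} holds on this interval, and that
\begin{align}\label{eq:res}
|F(t)|\lesssim\delta(t)^2/|t| .
\end{align}

Expand $u$ to first order in $\zeta_i$ and $\xi$, and discard the degrees above $D$. The discarded tail is at most $\exp(-(2-o(1))J_1\log J_1)\le|t|^{-2+o(1)}$. With $w=w[z]$, we obtain in $C^{r+2}(\Sp^d)$
\begin{align}\label{eq:expand}
u=u_0+w+O(|t|^{-3/2}),\qquad \|w\|\le|t|^{-1+o(1)} .
\end{align}
Put $f_1=w(\theta_0,\cdot)$ and $f_2=\partial_\theta w(\theta_0,\cdot)$. The velocity field is $\nabla u/(\beta u)$ and $u_0'(\theta_0)=0$. Hence, up to errors $O(|t|^{-3/2})$,
\begin{align}\label{eq:vel}
\dot\omega_i=c_0\rho^{-2}\nabla f_1(\omega_i),\qquad\dot\zeta_i=c_0\big(\kappa\zeta_i+f_2(\omega_i)\big),\qquad\dot\xi=\frac{\kappa'\xi+\nabla w(\text{north pole})}{\beta u_0(\pi/2)} .
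\end{align}
These errors are smaller than $\delta^2/|t|$. By the definition of $H$,
\[
(Hz)^1=f_1-\textstyle\int f_1\,d\sigma,\qquad (Hz)^2=f_2+\kappa z^2 .
\]
So \eqref{eq:norms} bounds $\nabla f_1$ and $f_2$ by $\lesssim\delta/|t|$. Integrating the first equation in \eqref{eq:vel} gives the first half of \eqref{eq:close}. The second equation gives the other half, because $\kappa<0$ and $\delta(t)/|t|$ is nondecreasing.

Now let $Y\in\Pi_D$ have norm one. In the first line below, let it also have mean zero. We differentiate the moments, insert \eqref{eq:vel}, replace $\omega_i$ by $\omega_i^0$ in the terms containing $f_1$ and $f_2$, and use the design property. Up to errors $\lesssim\delta^2/|t|$,
\begin{align*}
\langle\dot z^1,Y\rangle&=\frac1N\sum_i\nabla Y(\omega_i)\cdot\dot\omega_i=c_0\rho^{-2}\int\nabla Y\cdot\nabla f_1\,d\sigma,\\
\langle\dot z^2,Y\rangle&=\frac1N\sum_i\big(\dot\zeta_iY(\omega_i)+\zeta_i\nabla Y(\omega_i)\cdot\dot\omega_i\big)=c_0\langle\kappa z^2+f_2,Y\rangle .
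\end{align*}
Only degree one contributes to $\nabla w$ at the pole, and $k_1(\theta,\theta')/\cos\theta\to h(\theta')/d$ there. Thus, up to the same error,
\[
\dot z^3=c_1\big(h(\theta_0)z^1_1+h'(\theta_0)z^2_1+d(\beta\cosh\beta+\kappa'/m)z^3\big).
\]
The right-hand sides are the three components of $GHz$. This proves \eqref{eq:res}.

\textit{Step 4: choosing the initial tokens.} We use a form of the classical Lyapunov--Perron method. For $\lambda<0$, set $t_\lambda=t_0$. For $\lambda>0$, let $t_\lambda$ be the point of $I$ nearest to $-1/\lambda$. For $f:I\to\mathcal Z$, define
\[
(\mathcal Kf)_\lambda(t)=\int_{t_\lambda}^te^{\lambda(t-t')}f_\lambda(t')\,dt' .
\]
Let $b(t)=\delta(t)^{3/2}/|t|$. We claim that there is a constant $C_*$ such that
\begin{align}\label{eq:K}
|f|\le b\ \text{ on } I\quad\Longrightarrow\quad\|\mathcal Kf(t)\|_t\le J^{C_*}\delta(t)^{3/2}\ \text{ on }I .
\end{align}
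There are three cases.
\begin{itemize}
\item If $\lambda<0$, monotonicity of $b$ and $\delta$ bounds the integral by $\lesssim\min(b(t)/|\lambda|,\delta(t)^{3/2})$.
\item If $\lambda>0$ and $t>t_\lambda$, then $\lambda|t|\le\lambda|t_\lambda|\le1$, and the integral is $\lesssim\delta(t)^{3/2}$.
\item If $\lambda>0$ and $t<t_\lambda$, then $\lambda|t'|\ge1$ on $[t,t_\lambda]$, so $|t|/|t'|\le1+\lambda(t'-t)$. By \eqref{eq:slow}, $b(t')\le Cb(t)(1+\lambda(t'-t))^2$. The integral is $\lesssim b(t)/\lambda$.
\end{itemize}
This proves \eqref{eq:K}.

Let $\mathcal B=\{E\in\mathcal Z:\|E\|_{t_0}\le J^{C_*}\delta(t_0)^{3/2}\}$. For $E\in\mathcal B$, run \eqref{eq:flow} on $I$ from the configuration of Step 2 with moments $z^*(t_0)+E$. Let $\widetilde F(t)$ be the radial projection of $F(t)$ onto the ball of radius $b(t)$. The map $E\mapsto\mathcal K\widetilde F(t_0)$ is continuous, and by \eqref{eq:K} it sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. Consider the corresponding solution.

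Suppose that $|F|\le b$ and $|\zeta_i|\le|t|^{-9/10}$ on $[t_0,t_1)$, where $t_1=t_0$ is allowed. On $[t_0,t_1]$ we then have $z-z^*=\mathcal K\widetilde F$, since both sides solve the same linear equation with the same initial value. Therefore \eqref{eq:boot} holds there, with an exponent that does not depend on $t_1$. By \eqref{eq:close} and \eqref{eq:res}, both supposed inequalities are strict at $t_1$. Their right-hand sides are nondecreasing, so they persist beyond $t_1$. Hence they hold on all of $I$, and $\|z-z^*\|_t\lesssim\delta^{3/2}$ there.

By \eqref{eq:norms},
\[
\|w[z]-w[z^*]\|_{C^{r+2}}\lesssim\rho^{-j(t)}\delta(t)^{3/2}/|t|\le\rho^{J/8}/|t| .
\]
On the equator, $u_0$ is constant, and $\X$ is tangent by symmetry. So \eqref{eq:zstar} and \eqref{eq:expand} give \eqref{eq:response} and the statement about $Z_\mu$.

For the last assertion, unite the design with its mirror image, and replace $\mathcal Z$ by its subspace of even functions. Every step respects this symmetry.

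$\square$

\section{Arbitrary flow maps with one extra coordinate}

\textbf{Theorem 1.} \textit{Let $(\Psi_s)_{0\le s\le1}$ be the flow of any smooth time-dependent vector field on $\Sp^{d-1}$, and let $\epsilon>0$. There are a prompt on $\Sp^d$ that is symmetric about $\Sp^{d-1}$, a depth $T$, and an increasing homeomorphism $\tau:[0,T]\to[0,1]$ such that}
\begin{align}\label{eq:main}
|\Phi_t(x)-\Psi_{\tau(t)}(x)|<\epsilon\qquad\text{for all }t\in[0,T],\ x\in\Sp^{d-1}.
\end{align}

\textit{Remark.} Condition \eqref{eq:main} is open in the prompt. It therefore holds for a set of prompts of positive measure. By the clustering results quoted in Section 1, almost all of these later collapse to a point. The collapse thus says nothing about what happens to the equator beforehand.

\textit{Proof.} For $b\in\Sp^{d-1}$, let $\psi$ denote the geodesic distance from $b$. For $s\ge0$, the \textit{dilation} $D_{b,s}$ moves each point along its meridian from distance $\psi$ to distance $\min(e^s\psi,\pi)$. It is continuous jointly in $s$ and the point. Away from $-b$ it is the flow of $v_b=\nabla(\psi^2/2)$. We first show that flow maps follow finite concatenations of dilations. We then show that such concatenations follow every flow.

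\textit{Step 1: dilations.} Let the axes be $b_1,\dots,b_k$ and the durations $s_1,\dots,s_k$. Fix a small $\eta>0$. Choose $a$ so that the flow of $\varphi'=-\sin\varphi$ maps $[-\pi+\eta/2,\pi-\eta/2]$ into $[-\eta/4,\eta/4]$ at all times at least $a/2$. Constants may depend on these data, and we let $J\to\infty$.

For $0\le i\le k$, put $\ell_i=\lfloor Je^{s_{i+1}+\dots+s_k}\rfloor+1$. Apply Proposition 2 with $J_1=\ell_0+1$ and
\[
Y_\ell=\frac a\ell P_\ell(\langle b_i,\cdot\rangle)\qquad\text{for }\ \ell_i+\sqrt J\le\ell\le\ell_{i-1}-\sqrt J,
\]
all other $Y_\ell$ being zero. Put $t_\ell=-(\lambda_\ell\lambda_{\ell+1})^{-1/2}$, and let $\ell(t)=\ell$ on $[t_\ell,t_{\ell-1})$. By \eqref{eq:lambda},
\begin{align}\label{eq:pulse}
\int_{t_\ell}^{t_{\ell-1}}\lambda_\ell e^{\lambda_\ell t}dt=1-o(1),\qquad\int_{t_\ell}^{t_{\ell-1}}\lambda_ne^{\lambda_nt}dt\le(C/J)^{|n-\ell|-1/2}\quad(n\ne\ell).
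\end{align}
So the harmonics act one at a time, in order of decreasing degree.

Consider the $i$th block $[t_{\ell_{i-1}},t_{\ell_i}]$. On it, the harmonics of the other blocks and the error in \eqref{eq:response} have sup norms whose time integral is $o(J^{-2})$. Follow a particle during a stay in the band $\eta\le\psi\le\pi-\eta$ around $b_i$, and define its phase by
\[
\varphi=(\ell(t)+\alpha)\psi-\alpha\pi/2 .
\]
If $Y_\ell\ne0$, then \eqref{eq:darboux} and \eqref{eq:pulse} give, on $[t_\ell,t_{\ell-1})$,
\[
\dot\varphi=-a\lambda_\ell e^{\lambda_\ell t}(\sin\psi)^{-\alpha}\sin\varphi+\text{an error whose $L^1$ norm is }o(1).
\]
The factor $(\sin\psi)^{-\alpha}$ lies between $1$ and a constant. Thus $\varphi$ changes by $O(1)$ within the interval. By Gr\"onwall's inequality, a complete interval acts, up to $o(1)$, as the flow of $\varphi'=-\sin\varphi$ for a time at least $a/2$. At its end, $\ell(t)$ drops by one, so $\varphi$ drops by $\psi\in[\eta,\pi-\eta]$.

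It follows that, for integers $n\le n'$, the condition
\[
2\pi n-\pi+\eta/2\le\varphi\le2\pi n'+\pi-\eta/2
\]
passes from the start of one such interval to the start of the next. Indeed, the flow brings $\varphi$ into $[2\pi n-\eta/2,2\pi n'+\eta/2]$ before the drop. Hence $\varphi$ varies by $O(1)$ in total over all these intervals. During the $O(\sqrt J)$ intervals with $Y_\ell=0$, \eqref{eq:pulse} shows that $\psi$ changes by $O(1/J)$. Altogether, $\ell(t)\psi(t)$ varies by $O(\sqrt J)$ during the stay.

Put $s(t)=\log(\ell_{i-1}/\ell(t))$. We have shown that $e^{-s(t)}\psi(t)$ is constant up to $o(1)$ during every stay in the band. The meridian also changes by $o(1)$, since the main terms are zonal. Consequently, a particle that starts the block with $\psi\le2\eta$ remains within $2e^{s_i}\eta+o(1)$ of $b_i$. Any other particle follows $D_{b_i,s(t)}$ up to $o(1)$ until $\psi\ge\pi-\eta$, and afterwards remains within $\eta+o(1)$ of $-b_i$.

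The flow over the block is therefore uniformly within $4e^{s_i}\eta+o(1)$ of $D_{b_i,s(t)}$. The step function $s(t)$ is within $o(1)$ of an increasing homeomorphism onto $[0,s_i]$. Since dilations are uniformly continuous, we obtain the whole concatenation by taking $\eta$ small and then $J$ large.

\textit{Step 2: gradient fields.} Let $\mathcal C$ be the set of smooth vector fields whose flow, on each bounded interval of positive times, is a uniform limit of reparametrized concatenations of dilations. Let $f$ be a positive polynomial, and put
\[
v(x)=\int v_b(x)f(b)\,d\sigma(b)=\nabla\int\tfrac12\arccos^2\langle x,b\rangle\,f(b)\,d\sigma(b).
\]
By the Funk--Hecke formula, $v$ is the gradient of a polynomial. We claim that $v\in\mathcal C$.

Partition the sphere into small cells with marked points $b_j$ and $f\sigma$-masses $f_j$. Apply the dilations $D_{b_j,sf_j}$ in turn. Each moves points by at most $\pi sf_j$. The cells near $-x$ have small total mass, uniformly in $x$, and $v_b(x)$ is smooth away from $b=-x$. So the cycle moves $x$ by $s(v(x)+o(1))$, uniformly in $x$, as first $s$ and then the mesh tend to zero. Iterating the cycle and applying Gr\"onwall's inequality to $v$ proves the claim.

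The Taylor coefficients of
\[
\arccos^2t=\pi^2/4-\pi\arcsin t+\arcsin^2t
\]
are absolutely summable, and the $n$th is nonzero with sign $(-1)^n$. By the sentence after \eqref{eq:FH}, the coefficient of $R_\ell$ in this kernel is nonzero for every $\ell$. Adding a constant to $f$ does not change $v$, so positivity of $f$ is no restriction. Hence $\mathcal C$ contains the gradient of every polynomial.

\textit{Step 3: all fields.} By Gr\"onwall's inequality, $\mathcal C$ contains every smooth uniform limit of its elements. By the Trotter and commutator product formulas, $\mathcal C\cap(-\mathcal C)$ is a Lie algebra. It contains all smooth gradients. That gradients generate all vector fields is due to Kazandjian et al.\ (2026) and Abdelgalil and Georgiou (2026). The approximate version needed here is short. For smooth $f$ and $g$, uniformly as $\eta\to0$,
\[
\eta\,\big[\nabla\big(\eta f\cos(g/\eta)\big),\ \nabla\big(\eta f\sin(g/\eta)\big)\big]\longrightarrow f^2|\nabla g|^2\nabla g .
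\]
The fields $|\nabla x_i|^2\nabla x_i$, for the coordinate functions $x_i$, span every tangent space. Every smooth function is a difference of two smooth squares. So $\mathcal C$ contains all smooth fields. Approximating a time-dependent field by one that is piecewise constant in time finishes the proof.

$\square$

\textbf{Theorem 2.} \textit{Let $\Psi_s$ be the flow of a smooth field on $\Sp^{d-1}$ that vanishes on a nonempty open set $U$ and is not divergence-free. For some $\epsilon>0$, no prompt on $\Sp^{d-1}$ satisfies \eqref{eq:main}, whatever its length, depth and reparametrization.}

\textit{Proof.} Suppose that prompts $\mu_n$, with depths $T_n$ and reparametrizations $\tau_n$, achieve errors $\epsilon_n\to0$. We may assume that $\mu_n(0)\to\mu$ weakly. Fix $s$ and put $t_n=\tau_n^{-1}(s)$. The prompt is transported by its own flow map, so $\mu_n(t_n)\to\nu_s:=(\Psi_s)_\sharp\mu$.

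Speeds are at most one and $\Psi$ moves some point, so $T_n$ is bounded below. Differentiating $\X[\mu(t)](x(t))$ shows that accelerations are bounded by a constant $C$ depending only on $\beta$. The trajectory of $x\in U$ stays within $\epsilon_n$ of $x$. By Taylor's formula, its speed at time $t_n$ is at most $2\epsilon_n/\eta+C\eta$ for every small $\eta$. Therefore $\X[\nu_s]=0$ on $U$.

By analyticity, $Z_{\nu_s}$ is constant. All $\phi_\ell(\beta)$ are positive, so \eqref{eq:FH} forces $\nu_s=\sigma$. This holds for every $s$, including $s=0$. Thus $\Psi_s$ preserves $\sigma$, a contradiction.

$\square$

\section{Error and depth results with two extra coordinates}

\textbf{Theorem 3.} \textit{Fix integers $R,r\ge0$. There are $c,C>0$ and, for all large $J$, depths $T=T_J$ with $|\log T-J\log J|\le CJ$, such that the following holds. Let $g(s,x)$ be a polynomial of degree at most $R$ in $s$ and at most $J$ in $x$, bounded in modulus by $J$ on $[0,1]\times\Sp^{d-1}$. Then some prompt of at most $CJ^d$ tokens on $\Sp^{d+1}$, symmetric in each of the last two coordinates, satisfies}
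\begin{align}\label{eq:field}
\sup_{0\le s\le1}\big\|T\,\X[\mu(sT)]-\nabla g(s,\cdot)\big\|_{C^r(\Sp^{d-1})}\le e^{-cJ}.
\end{align}
\textit{Conversely, if any prompt, in any ambient dimension, satisfies \eqref{eq:field} at some depth $T$ for $g=\operatorname{Re}(x_1+ix_2)^J$, then $\log T\ge J\log J-CJ$.}

\textit{Proof.} The second extra coordinate lets a harmonic of high degree carry a signal of low degree. We claim that every $f\in\Pi_\ell$ of parity $(-1)^\ell$ is the restriction to $\Sp^{d-1}$ of a harmonic $Y$ of degree $\ell$ on $\Sp^d$, even in the last coordinate, with $|Y|\le C|f|$.

For $f\in\Hc_{\ell-2i}$, extended as a homogeneous polynomial, take
\[
Y(x,v)=f(x)\,C_{2i}^\nu(v)/C_{2i}^\nu(0),\qquad\nu=\ell-2i+(d-1)/2,
\]
where $C_{2i}^\nu$ is the Gegenbauer polynomial. These are the standard separated harmonics, and they are orthogonal for different $i$. The formulas for the norm and central value of $C_{2i}^\nu$, with the duplication formula, give
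\[
\int_{-1}^1\Big(\frac{C_{2i}^\nu(v)}{C_{2i}^\nu(0)}\Big)^2(1-v^2)^{\nu-1/2}dv=\frac\pi{2i+\nu}\,\frac{\Gamma(i+\nu+\frac12)\,\Gamma(i+1)}{\Gamma(i+\nu)\,\Gamma(i+\frac12)}\le\pi .
\]
The inequality uses $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. The claim follows.

We apply Proposition 2 with $d+1$ in place of $d$ and $J_1=2J$. Put
\[
\eta=\rho^{J/(6R+6)},\qquad T=\eta/\lambda_J,\qquad t_*=-1/\lambda_J-T .
\]
Split $g$ into its even and odd parts in $x$. We treat the part $g^\iota$ of parity $(-1)^{J+\iota}$, for $\iota\in\{0,1\}$, using the degrees $\ell_j=J+\iota+2j$ with $0\le j\le R$.

The numbers $a_j=\lambda_{\ell_j}T$ lie in $[J^{-C}\eta,\eta]$ and satisfy $a_{j+1}\le a_j/2$. The divided difference of $a\mapsto e^{as}$ at $a_0,\dots,a_i$ equals $s^i/i!+O(\eta)$. It is a combination of the functions $e^{a_js}$ with coefficients $\lesssim\eta^{-R}$. So there are $f_j\in\Pi_J$ of the given parity with
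\[
|f_j|\lesssim\eta^{-R},\qquad\sup_{0\le s\le1}\Big\|g^\iota(s,\cdot)-\sum_je^{a_js}f_j\Big\|_{C^{r+1}}\lesssim\eta .
\]
Let $Y_{\ell_j}$ be the extension, given by the claim, of $a_j^{-1}e^{-\lambda_{\ell_j}t_*}f_j$. Then $|Y_{\ell_j}|\lesssim\eta^{-R-1}=\rho^{-J/6}$, so Proposition 2 applies.

On $\Sp^{d-1}$, the gradient of an even harmonic is the gradient of its restriction. Multiplying \eqref{eq:response} by $T$ at the time $t=t_*+sT$ therefore gives \eqref{eq:field}. The prompt is the configuration at time $t_*$. The size of $T$ follows from \eqref{eq:lambda}.

For the converse, take $s=0$ and restrict to the circle $(\cos\varphi,\sin\varphi,0,\dots,0)$. Since $|\X|\le1$, we have $T\ge J-1$. Integrating \eqref{eq:field} gives
\[
Z_\mu=Z_*\exp\big(\beta(\cos J\varphi+o(1))/T\big)
\]
with a constant $Z_*\asymp1$. Hence the $J$th Fourier coefficient of $Z_\mu$ has modulus comparable to $1/T$. By \eqref{eq:FH} on the circle, this modulus is at most $C(\beta/2)^J/J!$ for every $\mu$. The bound on $T$ follows.

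$\square$

\textit{Remark.} For a fixed polynomial $g$, accuracy $\epsilon$ requires only $O(\log^d(1/\epsilon))$ tokens. This count concerns the flow map. If the prompt also attends to the inputs, its tokens must be repeated as in Section 2.

\section{Lagrangian optimization over the initial tokens}\label{sec:lagr}

\textbf{Theorem 4.} \textit{Let $p'\ne\pm p$. Then $\Omega_{\rm att}(p,p')$ is dense in $\Omega(p,p')$ in the $C^1$ topology. In particular, for every continuous Lagrangian,}
\begin{align}
\inf_{x\in\Omega_{\rm att}(p,p')}\mathcal A[x]=\inf_{x\in\Omega(p,p')}\mathcal A[x].
\end{align}

\textit{Proof.} It suffices to approximate a smooth $\gamma\in\Omega(p,p')$ with $\langle\gamma'(1),p\rangle\ne0$, since such paths are dense. Extend $\gamma$ smoothly to $[0,2]$. It solves $\gamma'=\nabla g(s,\gamma)$ for $g(s,x)=\langle\gamma'(s),x\rangle$.

Approximate $\gamma'$ uniformly by a polynomial, and apply Theorem 3 with its time interval rescaled to $[0,2]$. Append the token $p$, and repeat the prompt as in Section 2. By Gr\"onwall's inequality, the normalized trajectory $x(s)$ of this token can be made arbitrarily close to $\gamma$ in $C^1([0,2])$. It stays in $\Sp^{d-1}$ by symmetry.

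It remains to reach $p'$ exactly. By the intermediate value theorem, there is $s_1$ close to $1$ with $\langle x(s_1),p\rangle=\langle p',p\rangle$. Some orthogonal map of $\mathbb R^d$ close to the identity fixes $p$ and sends $x(s_1)$ to $p'$. Apply it to all tokens, which preserves \eqref{eq:flow}, and stop the flow at $s_1$. After normalizing the depth again, we obtain a path in $\Omega_{\rm att}(p,p')$ close to $\gamma$. Finally, $\mathcal A$ is continuous in the $C^1$ topology.

$\square$

\textit{Remark.} For $p'=\pm p$, the same proof gives $C^1$ approximation with the terminal point matched to any prescribed accuracy.

\section{Sequence maps}

Under a \textit{prefix mask}, prompt tokens attend only to the prompt, while input tokens attend to all tokens. The prompt then solves \eqref{eq:flow}, and the inputs $x_1,\dots,x_q$ solve
\begin{align}\label{eq:mask}
\dot x_a=\frac{\nabla U(x_a)}{\beta U(x_a)},\qquad U=Z_{\mu(t)}+\frac1n\sum_{b=1}^qe^{\beta\langle\cdot,x_b\rangle}.
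\end{align}

\textbf{Theorem 5.} \textit{Let $d\ge3$ and $\epsilon>0$, and let $F:(\Sp^{d-1})^q\to(\Sp^{d-1})^q$ be continuous and permutation-equivariant. There are a prompt on $\Sp^{d+1}$ and a depth $T$ such that the solution of \eqref{eq:mask} satisfies $|x(T)-F(x(0))|<\epsilon$ for all inputs outside a set of $\sigma^{\otimes q}$-measure at most $\epsilon$.}

\textit{Proof.} Fix a polynomial $g$ and a number $\gamma>0$, and take the prompts of Theorem 3 with $J\to\infty$. On $\Sp^{d-1}$, the function $Z_\mu$ tends to a constant $Z_*$ by Proposition 2. The depth $T$ is much larger than the number of tokens, so we may repeat the tokens to arrange $T/(\beta Z_*n)\to\gamma$. In the time $s=t/T$, system \eqref{eq:mask} then converges uniformly to
\begin{align}
x_a'=\nabla g(s,x_a)+\gamma\sum_bW(x_a,x_b),\qquad W(x,y)=\nabla_xe^{\beta\langle x,y\rangle}.
\end{align}

Let $\Theta_\gamma$ be the time-one map of this system when $g=0$. Let $\Psi_1$ and $\Psi_2$ be time-one maps of smooth time-dependent gradient fields, acting on each token separately. Run these fields quickly near $s=0$ and $s=1$, take $g=0$ in between, and approximate the resulting potential by a polynomial. This shows that $\Psi_2\circ\Theta_\gamma\circ\Psi_1$ is a uniform limit of maps computed by \eqref{eq:mask}. We choose the three factors by the scheme of Yun et al.\ (2020): quantize, separate contexts, and assign values.

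By Vitali's covering theorem, choose finitely many small disjoint closed caps $U_i$ such that, with probability at least $1-\epsilon$, the inputs lie in $q$ distinct caps. Choose interior points $y_i\in U_i$ so that, for each $i$, the vectors
\[
\sum_{j\in S}W(y_i,y_j),\qquad i\in S,\quad|S|=q,
\]
are pairwise distinct. A generic choice works. Indeed, the difference of the sums for $S\ne S'$ is analytic in the points, and it depends nontrivially on $y_j$ for $j\in S\setminus S'$.

Let $y_{i,S}$ be the position to which $\Theta_\gamma$ takes the token $y_i$ in the configuration $(y_j)_{j\in S}$. Then
\[
y_{i,S}=y_i+\gamma\sum_{j\in S}W(y_i,y_j)+O(\gamma^2),
\]
so all these points are distinct for small $\gamma$. By equivariance, the output that $F$ assigns to $y_i$ in this configuration depends only on $(i,S)$. Perturb these outputs slightly to make them distinct.

Since $d\ge3$, the points $y_{i,S}$ can be moved to their outputs along smooth paths without collisions. A sum of potentials as in the proof of Theorem 4, each cut off near its own moving point, has these paths as gradient trajectories. This defines $\Psi_2$.

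Finally, let $\Psi_1$ be the gradient flow, for a long time, of a function equal to $\langle x,y_i\rangle$ near each $U_i$. It contracts $U_i$ into an arbitrarily small neighborhood of $y_i$. If the caps were chosen small enough, uniform continuity of $F$ gives the result.

$\square$

\textit{Remark.} We do not know whether the mask can be removed from Theorem 5. Also, Theorem 2 concerns whole flow maps. It leaves open whether a single token can follow every curve, at fixed $\beta$, with no extra coordinate.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item M. Abdelgalil and T. T. Georgiou (2026). The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585.
\item A. Bondarenko, D. Radchenko and M. Viazovska (2013). Optimal asymptotic bounds for spherical designs. \textit{Ann.\ of Math.} 178.
\item C. Criscitiello, Q. Rebjock, A. D. McRae and N. Boumal (2024). Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273.
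\item F. Dai and Y. Xu (2013). \textit{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.
\item B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet (2025). A mathematical perspective on Transformers. \textit{Bull.\ Amer.\ Math.\ Soc.} 62.
\item B. Geshkovski, P. Rigollet and D. Ruiz-Balet (2024). Measure-to-measure interpolation using Transformers. arXiv:2411.04551.
\item A. Gracyk (2025). Inexact calculus of variations on the hyperspherical tangent bundle with connections to the attention mechanism. arXiv:2507.15431.
\item A. Hsu and R. Lai (2026). Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
\item B. Kazandjian, O. Mohsen and E. Pozzoli (2026). The Lie algebra generated by gradient vector fields. arXiv:2607.26890.
\item J. Liu, A. Andoni and D. Hsu (2026). Fixed universal transformers. arXiv:2605.31423.
\item S. Marcotte and J. Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
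\item J. Markdahl, J. Thunberg and J. Gon\c{c}alves (2018). Almost global consensus on the $n$-sphere. \textit{IEEE Trans.\ Automat.\ Control} 63.
\item A. Petrov, P. H. S. Torr and A. Bibi (2024). Prompting a pretrained transformer can be a universal approximator. arXiv:2402.14753.
\item G. Szeg\H{o} (1975). \textit{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
\item Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh (2023). Universality and limitations of prompt tuning. \textit{NeurIPS}.
\item C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar (2020). Are Transformers universal approximators of sequence-to-sequence functions? \textit{ICLR}.
\end{list}

\appendix

\section{Equilibrium calculation}\label{app}

We prove Proposition 1. The mass at the poles serves only as a parameter with which to avoid singular blocks.

Let $f=\log\cosh$ and $g=\log\phi_0$. Both are even and have positive second derivative, since they are cumulant generating functions. Put $a=\beta\sin^2\theta_0$ and $b=\beta\cos^2\theta_0$. The condition $u_0'(\theta_0)=0$ is equivalent to
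\begin{align}
m=m(\theta_0):=\frac{A_0\sin\theta_0}{\sinh(\beta\sin\theta_0)}\big(g'(b)-f'(a)\big).
\end{align}
We use this value of $m$, so that $\kappa$ and $\kappa'$ are analytic functions of $\theta_0\in(0,\pi/2)$. The last factor decreases strictly from a positive to a negative value. Hence $m$ has a unique zero $\theta_*$, and $m>0$ on $(0,\theta_*)$. We show that every $\theta_0<\theta_*$ close enough to $\theta_*$ gives $\kappa<0$ and invertible blocks. By continuity, some such $\theta_0$ has rational $m$.

The Schur complements $S_\ell=C_\ell-B_\ell^2/A_\ell$ satisfy
\begin{align}\label{eq:schur}
S_\ell=A_\ell\,\partial_1\partial_2\log k_\ell(\theta_0,\theta_0)=A_\ell\Big(b\,\big(tf'(t)\big)'\big|_{t=a}+a\,\big(t\phi_\ell'(t)/\phi_\ell(t)\big)'\big|_{t=b}\Big).
\end{align}

\textit{Signs at $\theta_*$.} Here $m=0$, and $\gamma:=g'(b)=f'(a)=\tanh a$ lies in $(0,1)$. Both $\cosh t$ and the normalized Bessel function $\phi_0(t)$ have Hadamard products of the form $\prod_n(1+c_nt^2)$ with $c_n>0$. So $\log u_0$, as a function of $\sin^2\theta\in[0,1]$, has negative second derivative. Its critical point is therefore a nondegenerate maximum, and its derivative at the pole is negative. This gives $\kappa<0<\kappa'$. The product formula also gives $bg''(b)<g'(b)=\gamma$.

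\textit{Degrees zero and one.} Still at $\theta_*$, write $f''=f''(a)$ and $g''=g''(b)$. Differentiating $\log u_0$ twice gives
\[
\kappa=A_0\big(ab(f''+g'')-(a+b)\gamma\big).
\]
Since $B_0=0$, \eqref{eq:schur} yields $C_0+\kappa=2A_0ab(f''+g'')>0$.

Next, $\phi_1=\phi_0'$ and $\phi_0''+(d-1)\phi_0'/t=\phi_0$. Hence $A_1=\gamma A_0$ and $t\phi_1'/\phi_1=t/g'(t)-(d-1)$. Using $f''=1-\gamma^2$ in \eqref{eq:schur}, we find
\[
S_1+\kappa=A_0(1-\gamma)\Big(a\big(1-bg''/\gamma\big)+b\big(a(1+\gamma)^2-\gamma\big)\Big)>0,
\]
because $bg''<\gamma<a$. So the upper left $2\times2$ minor of $H_1$ is positive near $\theta_*$. As $\theta_0\uparrow\theta_*$, the lower right entry of $H_1$ tends to $+\infty$ and the other entries stay bounded. Thus $H_0$ and $H_1$ are invertible for all $\theta_0<\theta_*$ close to $\theta_*$.

\textit{Degrees $\ell\ge2$.} Here $\det H_\ell=A_\ell(S_\ell+\kappa)$. By \eqref{eq:FH}, $S_\ell\to0$ uniformly near $\theta_*$, while $\kappa$ stays negative and bounded away from zero. So only finitely many degrees can be singular near $\theta_*$. By analyticity, it suffices to show that no $S_\ell+\kappa$ vanishes identically on $(0,\pi/2)$.

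Expanding in power series shows that $k_\ell$ is a positive semidefinite kernel, so $S_\ell\ge0$. Write $u_0=U(\sin^2\theta)$. Then $\kappa=U''(\sin^2\theta_0)\sin^2(2\theta_0)$. As $\theta_0\to0$, the entire function $U(v)$ converges locally uniformly to
\[
\phi_0\big(\beta\sqrt{1-v}\big)+\frac{\phi_0'(\beta)}\beta\cosh\big(\beta\sqrt v\big).
\]
The two terms are power series with positive coefficients in $1-v$ and in $v$, respectively. The limit therefore has positive second derivative at $v=0$. So $\kappa>0$, and hence $S_\ell+\kappa>0$, for small $\theta_0$. This completes the proof.

$\square$

\end{document}
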